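# The Limits of Sufficient Dimension Reduction for Conditional Quantiles and Other Features When Gaussian Curves Are Sparsely Observed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimension reduction for the conditional quantiles of functional data has been developed for fully observed curves. We determine what can be recovered from $N$ measurements per curve. The predictor is Gaussian, with a reproducing kernel space containing all smooth compactly supported functions, as for Brownian motion. For every $N$, every finite-dimensional subspace is the functional central quantile subspace of some response that is independent of any $N$ values of the curve. More generally, consider any continuous feature on an open convex class of conditional laws. Finitely many measurements identify its subspace in every finite dimension if and only if it is a one-to-one function of linear functionals of the law. For smooth real features with nonvanishing derivative, on sufficiently large compact convex sets of laws, we also find the order of the minimax information loss that remains with unlimited subjects. If the kernel space has Sobolev order $m$ and the link has $s$ bounded derivatives, this loss is eventually zero, of exact order $N^{-s(m+1/2)}$, or bounded away from zero. Means, quantiles, and variances represent the three cases.

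*Key words and phrases:* conditional quantiles, dimension reduction, identification, minimax risk, sparse functional data.

## 1. Introduction

Growth curves, biomarker trajectories, and brain signals are modeled as random functions but recorded at finitely many times. A central lesson of functional data analysis is that this need not be an obstacle. When the times vary between subjects, a few measurements per subject can be pooled. See Cai and Yuan (2011) for mean functions, Yao, Müller and Wang (2005) for functional linear regression, and Yan and Yao (2026) for minimax regression rates from sparse to dense designs.

Sufficient dimension reduction has followed the same path. Ferré and Yao (2003) carried the sliced inverse regression of Li (1991) over to fully observed curves. Jiang, Yu and Wang (2014) and Yao, Lei and Wu (2015) then developed versions for sparse data. These methods target the whole conditional distribution. A smaller subspace may suffice for one feature of it, such as the mean (Cook and Li, 2002), a quantile (Kong and Xia, 2014; Christou, 2020), or a general functional (Luo, Li and Yin, 2014).

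Christou, Solea, Wang and Song (preprint), hereafter CSWS, introduced the $\tau$th functional central quantile subspace ($\tau$-FCQS). Their theory concerns complete curves, while their algorithm uses curves reconstructed from discrete measurements. For the linear quantile model, Kato (2012) allows discrete measurements that become dense, and Li, Wang, Maity and Staicu (2022) also consider sparse designs. To our knowledge, it has not been determined whether pooling can recover the $\tau$-FCQS, or for which other features it can succeed.

We answer both questions for Gaussian predictors whose reproducing kernel space contains the smooth compactly supported functions. The link is unknown. Apart from the feature of interest, the conditional law may depend freely on the curve. There are three results.

1. For every $N$, a response can be independent of any $N$ values of the curve and have any prescribed finite-dimensional $\tau$-FCQS (Theorem 1).
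2. Among continuous features on an open convex class of laws, only one-to-one functions of linear functionals have subspaces that finitely many measurements identify in every dimension. For these features, $2d$ measurements suffice in dimension $d$ (Theorem 2).
3. Under the smoothness and compactness conditions of Section 5, the limiting minimax information loss for a real feature follows one of three regimes (Theorem 3). It is eventually zero if the level sets of the feature are flat and parallel. It has exact order $N^{-s(m+1/2)}$ if they are flat and not parallel, where $s$ and $m$ are the smoothness orders of the link and the kernel space. It does not tend to zero if some level set is not convex.

The closest negative results that we know concern learning from a few coordinates per example (Ben-David and Dichterman, 1998; Bullins, Hazan and Koren, 2016). The latter paper proves precision limits for linear prediction under absolute and hinge loss with worst-case distributions. Here the Gaussian design is fixed and known, and the index model holds exactly. The positive half of Theorem 2 is related to the invariance law of Li and Yin (2007). Convex level sets and their estimating functions are familiar from forecast evaluation (Gneiting, 2011; Steinwart, Pasin, Williamson and Zhang, 2014). Other borrowed tools are credited where they are used.

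Sections 2 and 3 give the background and notation. Section 4 treats identification, and Section 5 treats the minimax risk. All proofs are in the Supplementary Material that follows Section 5.

## 2. Basics on Gaussian curves

Let $X=(X^1,\dots,X^p)$ be a centered Gaussian process on $[0,1]$ with continuous paths. Let $\mathscr H=L^2([0,1];\mathbb R^p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We call $\langle\beta,X\rangle$ an *index*, and write $\|Z\|_2=(EZ^2)^{1/2}$ for a random variable $Z$.

Let $\mathscr H_X$ be the reproducing kernel Hilbert space of $X$, with norm $\|\cdot\|_X$. There is an isometry $h\mapsto\hat h$ from $\mathscr H_X$ onto the closed linear span of the variables $X^i(t)$, such that
$$\operatorname{cov}\{\hat h,X(t)\}=h(t),\qquad \operatorname{cov}(\hat h,\langle\beta,X\rangle)=\langle\beta,h\rangle. \tag{2.1}$$

**Assumption 1.** $\mathscr H_X$ contains every infinitely differentiable function with compact support in $(0,1)$.

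This holds when the components are independent Brownian motions, integrated Brownian motions, Ornstein–Uhlenbeck processes, or Matérn processes. It excludes finite-rank and analytic processes. By (2.1), it makes the covariance operator $\Sigma$ injective. Hence the indices of linearly independent functions have a positive joint density.

**Definition 1.** A bounded Borel function $e$ of the path, with values in a separable Banach space, is *$N$-invisible* if
$$E\{e(X)\mid X(t_1),\dots,X(t_N)\}=0\quad\text{for all }t_1,\dots,t_N\in[0,1].$$
We write $e\sim e'$ when $e-e'$ is $N$-invisible.

## 3. Basics on Sufficient Dimension Reduction

### 3.1 Features of the conditional law

Let $\mathbb B$ be a separable Banach space of signed measures on $\mathbb R$ with total mass zero, whose norm dominates total variation. Let $\mathcal P$ be a nonempty class of probability laws such that $\mathcal P-\mu$ is an open convex subset of $\mathbb B$ for $\mu\in\mathcal P$. One example is the class $\mathcal P_k$ of laws with a positive $C^k$ density on $[0,1]$, under the $C^k$ norm. Another is the class of laws with a given finite support.

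A *regression* is a Borel map $x\mapsto F_x\in\mathcal P$ with bounded range, where $F_x$ is the law of $Y$ given $X=x$. A *feature* is a continuous map $\theta$ from $\mathcal P$ to a metric space.

A subspace $\operatorname{span}\{\beta_1,\dots,\beta_d\}$ is *sufficient* for $\theta$ if $\theta(F_X)$ is almost surely a function of $L(X)=(\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle)$. Equivalently, $\theta(F_X)=\theta(F_{\tilde X})$ almost surely, where $X$ and $\tilde X$ are independent copies conditionally on $L(X)$.

The intersection of two such subspaces is sufficient; compare Cook (1998, Proposition 6.4). Indeed, the indices have a positive density, and an identity $g(a,b)=g'(a,c)$ holding almost everywhere forces both sides to depend on $a$ alone. Thus, if a finite-dimensional sufficient subspace exists, there is a smallest one, denoted by $\mathscr S_\theta(F)$.

For the $\tau$th quantile on $\mathcal P_k$, this is the $\tau$-FCQS of CSWS. Their condition $Y\perp\!\!\!\perp Q_\tau(Y|X)\mid L(X)$ holds exactly when $Q_\tau(Y|X)=Q_\tau\{Y|L(X)\}$.

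### 3.2 Sparse measurements

We observe $n$ independent copies of
$$(Y,T_1,\dots,T_N,W_1,\dots,W_N),\qquad W_k=X(T_k)+\sigma\eta_k. \tag{3.1}$$
The times $T_k$ are uniform on $[0,1]$ and the errors $\eta_k$ are standard normal vectors. They are independent of one another and of $(X,Y)$. The law of $X$ and the value of $\sigma\ge0$ are known. Write $P_F$ for the law of (3.1). Then
$$P_F=P_{F'}\iff F\sim F'. \tag{3.2}$$
To see this, note that $F\sim F'$ means that $(Y,X(t_1),\dots,X(t_N))$ has the same law under both regressions, for all times. This gives $P_F=P_{F'}$. Conversely, dividing by the characteristic function of the errors gives equality of these laws at almost all times, and continuity of the paths extends it to all times.

## 4. Identification of the subspace

### 4.1 The $\tau$th functional central quantile subspace

**Theorem 1.** *Let Assumption 1 hold. Fix $\tau\in(0,1)$, $N\ge1$, and a finite-dimensional subspace $\mathcal V\subset\mathscr H$. There is a response $Y\in[0,1]$ with the following properties.*

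*(a) Its conditional density is infinitely differentiable in $y$ and lies between $1/2$ and $3/2$.*

*(b) Its $\tau$-FCQS is $\mathcal V$, and its link is infinitely differentiable.*

*(c) It is uniformly distributed and independent of $(X(t_1),\dots,X(t_N))$, for every choice of times.*

The data therefore have the same law for every $\mathcal V$. Over this model, no method can estimate the $\tau$-FCQS or its dimension consistently from $N$ measurements per curve, even without measurement error.

**Remark 1.** For $\mathcal V\ne\{0\}$, the quantile in the construction varies by at least a positive amount depending only on $\tau$, at a frequency that grows with $N$. Its effect on the observed law is cancelled by a small change in the conditional density at the quantile.

**Remark 2.** Gaussian predictors satisfy the linearity conditions of CSWS. For Brownian motion, the example also has a central subspace of dimension at most $\dim\mathcal V+2N+1$, so the finite initial reduction that they require exists.

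### 4.2 General features

**Definition 2.** A feature is of *linear type* if there is a closed subspace $\mathcal N\subset\mathbb B$ such that
$$\theta(\mu)=\theta(\nu)\iff\mu-\nu\in\mathcal N.$$

By separability, this means that $\theta$ is a one-to-one function of a sequence of continuous linear functionals of the law. On $\mathcal P_k$, examples are the mean, the pair (mean, variance), and the law itself.

We say that $\mathscr S_\theta$ is *$(N,d)$-identified* if any two regressions $F\sim F'$ whose subspaces have dimension at most $d$ satisfy $\mathscr S_\theta(F)=\mathscr S_\theta(F')$.

**Theorem 2.** *Under Assumption 1, the following are equivalent for any feature $\theta$.*

*(a) $\theta$ is of linear type.*

*(b) $\mathscr S_\theta$ is $(N,d)$-identified whenever $N\ge2d$.*

*(c) $\mathscr S_\theta$ is $(N,2)$-identified for some finite $N$.*

No differentiability of $\theta$ is required. The theorem also shows that combining several quantile levels does not restore identification.

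**Corollary 1.** *Let Assumption 1 hold and let $\mathcal P=\mathcal P_k$. Let $\theta$ collect the quantiles at a nonempty set of levels $\mathcal T\subset(0,1)$. Then the conditions of Theorem 2 hold if and only if $\mathcal T$ is dense in $(0,1)$.*

## 5. Asymptotic Theory

We now measure how much information is unavoidably lost. Let $m$ and $s$ be positive integers.

**Assumption 2.** For some constant $C_0$, every $h\in\mathscr H_X$ has $m$ weak derivatives in $\mathscr H$ and satisfies $\|h^{(m)}\|\le C_0\|h\|_X$. Moreover, $\|h\|_X\le C_0\|h^{(m)}\|$ for smooth $h$ with compact support in $(0,1)$.

Brownian motion and the Ornstein–Uhlenbeck process have $m=1$. The Matérn process of smoothness $m-1/2$ has order $m$.

**Assumption 3.** The feature $\theta$ is real-valued and $s+1$ times continuously Fréchet differentiable, and $D\theta(\mu)\ne0$ for every $\mu\in\mathcal P$.

Fix $d\ge1$ and a compact convex set $\mathcal K\subset\mathcal P$, and put $I=\theta(\mathcal K)$. Let $\mathcal F$ consist of the regressions with values in $\mathcal K$ such that, almost surely,
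$$\theta(F_X)=g(\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle).$$
Here $\|\beta_j\|\le1$, and $g:\mathbb R^d\to I$ is continuous, with weak partial derivatives of orders $1,\dots,s$ bounded by one.

For a bounded linear map $L:\mathscr H\to\mathbb R^d$, define the information loss and its limiting minimax risk by
$$\operatorname{loss}(L,F)=\big\|\theta(F_X)-E\{\theta(F_X)\mid L(X)\}\big\|_2,$$
$$\mathcal E_N=\lim_{n\to\infty}\ \inf_{\widehat L}\ \sup_{F\in\mathcal F}E_F\operatorname{loss}(\widehat L,F).$$
The infimum is over all estimators based on (3.1). The limit exists by monotonicity in $n$.

**Theorem 3.** *Let Assumptions 1–3 hold. There is a compact convex set $\mathcal K_0\subset\mathcal P$, depending only on $\theta$, such that the following holds whenever $\mathcal K\supset\mathcal K_0$. The constants $c,C>0$ do not depend on $N$.*

*(i) If $\theta$ is of linear type, then $\mathcal E_N=0$ for $N\ge2d$.*

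*(ii) If all level sets of $\theta$ are convex and $\theta$ is not of linear type, then*
$$cN^{-s(m+1/2)}\le\mathcal E_N\le CN^{-s(m+1/2)}\quad\text{for all }N\ge1.$$

*(iii) If some level set of $\theta$ is not convex, then $c\le\mathcal E_N\le C$ for all $N\ge1$.*

**Corollary 2.** *On $\mathcal P_s$, the following features satisfy Assumption 3 and fall in the indicated cases of Theorem 3.*

| Feature | Case | Order of $\mathcal E_N$ |
|---|---|---|
| Mean | (i) | $0$ for $N\ge2d$ |
| Quantile, or expectile at a level other than $1/2$ | (ii) | $N^{-s(m+1/2)}$ |
| Variance or expected shortfall | (iii) | $1$ |

**Remark 3.** The proof of Lemma 1 shows that $N$ values of a curve leave a fixed nonzero index with conditional standard deviation at least $cN^{-m}$. The resolution in (ii) is finer by a factor $N^{-1/2}$. The gain comes from pooling, which reveals about $N/2$ moments of the unobserved part of the index jointly with $Y$. For Brownian motion and $s=2$, the limiting loss for a quantile has order $N^{-3}$.

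**Remark 4.** The lower bounds use a flexible link and a conditional law whose other aspects vary freely with $x$. They make no claim about linear links or independent additive errors. Theorem 3 concerns the limit in $n$ and gives no rate of approach to it. The estimator in its proof is not designed for efficient computation.

## Supplementary Material

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$.

### S1. Preliminary lemmas

Suppose that $h_1,\dots,h_M\in\mathscr H_X$ have Gram matrix $G\le I_M$. Take a centered Gaussian vector $\zeta$ with covariance $I_M-G$, independent of $X$, and put $\xi_i=\hat h_i+\zeta_i$. By (2.1),
$$X=X_0+\sum_{i=1}^M\xi_ih_i, \tag{S.1}$$
where the $\xi_i$ are independent standard normal variables, independent of $X_0$. If the $h_i$ have disjoint supports, any $N$ values of $X$ involve at most $N$ of the $\xi_i$.

The first lemma uses a weighted form of the decomposition of Hoeffding (1948).

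**Lemma 1.** *Let Assumption 1 hold. Fix $\beta\ne0$, $\varepsilon\in(0,1)$, and $N\ge1$, and put $U=\langle\beta,X\rangle$ and $M=2N+1$. There is $\omega_0\ge1$ such that, for every $\omega\ge\omega_0$, some linear operator $R$ on bounded real Borel functions of the path satisfies*
$$\|Re\|_\infty\le5^M\|e\|_\infty,\qquad\|R1-1\|_\infty\le\varepsilon5^{-M},$$
*and*
$$\psi(\omega U)\,Re\ \sim\ \bar\psi\,e \tag{S.2}$$
*for every $e$ and every bounded $2\pi$-periodic Borel function $\psi$, where $\bar\psi$ is its average over a period. Under Assumption 2, one can take $\omega_0=CN^{m+1/2}$.*

*Proof.* Work in a component of $\beta$ that is not zero. Fix $k\in C_c^\infty(0,1)$ with $\int k=1$, and put $k_i(t)=k(Jt-i+1)$ for $i=1,\dots,J$. Consider the step function with value $J\langle\beta,k_i\rangle$ on the $i$th cell of length $1/J$. It converges in $L^2$ to this component of $\beta$ as $J\to\infty$. This is clear for continuous functions, and it extends to $L^2$ because the averaging operators are uniformly bounded.

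Hence, for large $J$, at least $cJ$ cells satisfy $|\langle\beta,k_i\rangle|\ge c/J$. Take $J=\lceil CN\rceil$, select $M$ such cells, and rescale their bumps to obtain $h_1,\dots,h_M$ with $G\le I_M$. Then $b_i=\langle\beta,h_i\rangle\ne0$. Under Assumption 2, division by $C_0J^{m-1/2}\|k^{(m)}\|$ suffices, since the supports are disjoint. In that case $|b_i|\ge cN^{-m-1/2}$.

Use (S.1). The density of $\omega b_i\xi_i$ modulo $2\pi$, relative to the uniform law, is
$$1+2\sum_{j\ge1}\exp(-j^2\omega^2b_i^2/2)\cos(jz).$$
It is uniformly within $\gamma=\varepsilon/400$ of one once $\omega\min_i|b_i|$ exceeds a constant depending on $\varepsilon$. This determines $\omega_0$. Let $w_i$ be this density evaluated at $\omega b_i\xi_i$, and let $E_i$ denote integration over $\xi_i$. Since $\omega U$ equals $\omega b_i\xi_i$ plus a term free of $\xi_i$,
$$E_i\{\psi(\omega U)/w_i\}=\bar\psi. \tag{S.3}$$

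On bounded functions of $(X_0,\xi)$, define $A_i\varphi=(E_i\varphi)/w_i$. These operators commute and have norm at most two. For $\varphi=e(X)$ and $S\subset\{1,\dots,M\}$, put
$$\varphi_S=\prod_{i\in S}(1-A_i)\prod_{i\notin S}A_i\,\varphi.$$
Then $\sum_S\varphi_S=\varphi$ and $\sum_S\|\varphi_S\|_\infty\le5^M\|e\|_\infty$. By (S.3),
$$E_i\varphi_S=0\quad(i\in S),\qquad E_i[\{\psi(\omega U)-\bar\psi\}\varphi_S]=0\quad(i\notin S).$$
Define $Re=E(\sum_{|S|\le N}\varphi_S\mid X)$, by integrating over $\zeta$. The first norm bound follows.

Fix $N$ times, and let $O$ be the set of $i$ for which $h_i$ is nonzero at one of them. Then $|O|\le N$. We have
$$\psi(\omega U)\sum_{|S|\le N}\varphi_S-\bar\psi\varphi
=\sum_{|S|\le N}\{\psi(\omega U)-\bar\psi\}\varphi_S-\bar\psi\sum_{|S|>N}\varphi_S .$$
For each term in the first sum on the right, choose $i\notin S\cup O$. For each term in the second, choose $i\in S\setminus O$. In both cases $E_i$ annihilates the term, while the $N$ observed values do not involve $\xi_i$. The tower property gives (S.2).

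Finally, for $\varphi=1$ we have $\varphi_S=\prod_{i\in S}(w_i-1)/\prod_{i\le M}w_i$. Therefore
$$\|R1-1\|_\infty\le4^M\gamma^{N+1}\le5^{-M}(400\gamma)^{N+1}\le\varepsilon5^{-M}.\qquad\square$$

The next proof follows the extreme point argument of Lindenstrauss (1966). Gutmann, Kemperman, Reeds and Shepp (1991) give a related result for finitely many prescribed marginals. The Cauchy–Schwarz step is the standard box inequality; see Gowers (2007).

**Lemma 2.** *Let Assumption 1 hold, and let $z_-\le z\le z_+$ be bounded real Borel functions of the path. For every $N$, there is $z'\sim z$ with $z'(x)\in\{z_-(x),z_+(x)\}$ for all $x$.*

*Proof.* The functions $z'\sim z$ lying between $z_-$ and $z_+$ form a nonempty, bounded, closed, convex subset of $L^2$. This set is weakly compact, so it has an extreme point $z'$. We show that $z'\in\{z_-,z_+\}$ almost surely; a change on a null set then finishes the proof.

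Otherwise, $z_-+\delta\le z'\le z_+-\delta$ on a set $H$ of positive probability, for some $\delta>0$. It suffices to find a nonzero invisible function $e$ with $|e|\le1_H$, since $z'\pm\delta e$ would contradict extremality.

Choose $h_1,\dots,h_{N+1}$ with disjoint supports, orthonormal in $\mathscr H_X$. This can be done successively, because each step imposes finitely many linear constraints on an infinite-dimensional space of bumps. In (S.1), the $\xi_i$ are now functions of $X$. Put $\xi^0=\xi$, let $\xi^1$ be an independent copy, and define
$$X_{[a]}=X_0+\sum_i\xi_i^{a_i}h_i,\qquad a\in\{0,1\}^{N+1}.$$
Let $\pi_j$ be the probability that $X_{[a]}\in H$ for every $a$ that vanishes after coordinate $j$. Conditioning on everything except $(\xi_j^0,\xi_j^1)$ and applying Cauchy–Schwarz gives $\pi_j\ge\pi_{j-1}^2$. Hence $\pi_{N+1}>0$.

Since $\xi_i^0\ne\xi_i^1$ almost surely, there are rationals $r_i$ for which the following event $B$ has positive probability: every $X_{[a]}$ is in $H$, and each $r_i$ lies strictly between $\xi_i^0$ and $\xi_i^1$. Set
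$$e(X)=P(B\mid X)\prod_i\operatorname{sign}(\xi_i-r_i).$$
This is nonzero and bounded in absolute value by $1_H$. Given $N$ times, choose $h_i$ vanishing at all of them. Exchanging $\xi_i^0$ and $\xi_i^1$ preserves the joint law, the event $B$, and the observed values. On $B$, it reverses the product of signs. Thus $e$ is invisible. $\square$

### S2. Proof of Theorem 1

The case $\mathcal V=\{0\}$ is immediate. Otherwise, take a basis $\beta_1,\dots,\beta_d$ with indices $U_1,\dots,U_d$. Fix $\chi\in C_c^\infty(0,1)$ equal to one near $\tau$. Let $\varepsilon>0$ be small, depending only on $\chi$, and take $\omega$ and $R$ from Lemma 1 for $\beta_1$. Put
$$k=\sum_{j=2}^d\cos U_j,\qquad q=\varepsilon\cos(\omega U_1)+\delta k.$$
For small $\delta>0$, the contraction principle gives a bounded solution of
$$e=-2\delta\varepsilon^{-1}k\{R1+\cos(\omega U_1)Re\},$$
and $\|e\|_\infty\to0$ as $\delta\to0$. Put $\rho=R1+\cos(\omega U_1)Re$. Take $\delta$ so small that $|q|\le2\varepsilon$ and $|\rho-1|\le2\varepsilon$. By (S.2),
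$$\rho\sim1,\qquad\rho q\sim\varepsilon e/2+\delta k\rho=0. \tag{S.4}$$

Define, for $0\le y\le1$,
$$P(Y\le y\mid X)=y+\chi(y)\{(\rho-1)(y-\tau)-\rho q\}.$$
Its derivative in $y$ is $1+O(\varepsilon)$, which gives (a). By (S.4), its conditional mean given any $N$ values of $X$ is $y$, which gives (c).

At $y=\tau+q$ the distribution function equals $\tau$. The link is therefore
$$g(u)=\tau+\varepsilon\cos(\omega u_1)+\delta\sum_{j\ge2}\cos u_j.$$
If a proper subspace of $\mathcal V$ were sufficient, $g$ would be constant along some nonzero direction. This is impossible, since its partial derivatives are linearly independent. This proves (b). $\square$

For Remark 2, Brownian motion has $\hat h_i=-\langle h_i'',X\rangle$. The operator $R$ maps bounded functions of $(U_1,\dots,U_d,\hat h_1,\dots,\hat h_M)$ to functions of the same indices. Hence $e$, $\rho$, and the conditional law depend only on them.

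### S3. Proofs of Theorem 2 and Corollary 1

**(a) implies (b).** Let $F\sim F'$ have subspaces of dimension at most $d$. Let $U\in\mathbb R^r$ collect the indices of a basis of their sum, so that $r\le2d\le N$. Take $\ell\in\mathbb B^*$ vanishing on $\mathcal N$. The description of sufficiency by conditional copies shows that
$$\ell(F_X-F'_X)=a(U)$$
for a bounded Borel function $a$. This function of $X$ is invisible. If $r=0$, it is constant and hence zero.

If $r>0$, the images of the basis under $\Sigma$ are linearly independent continuous functions. We can therefore choose $r$ variables $X^i(t)$, forming a vector $Z$, such that $\operatorname{cov}(U,Z)$ is nonsingular. Then $Z$ is nondegenerate and $U=AZ+Z'$, where $A$ is invertible and $Z'$ is Gaussian and independent of $Z$. Invisibility gives $Ea(u+Z')=0$ for almost every $u$. A Gaussian characteristic function is smooth and has no zeros, so taking Fourier transforms of distributions gives $a=0$ almost everywhere.

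Apply this to a sequence of functionals whose common kernel is $\mathcal N$. We obtain
$$\theta(F_X)=\theta(F'_X)\quad\text{almost surely}, \tag{S.5}$$
which proves (b). That (b) implies (c) is immediate.

**(c) implies (a).** We first show that level sets are convex. Suppose that $\theta(\mu)=\theta(\nu)$ but $\theta$ is not constant on the segment between them. Take $U=\langle\beta,X\rangle$ with $\beta\ne0$, and let $z=1/\{1+\exp(-U)\}$. The regression $\mu+z(\nu-\mu)$ has subspace $\operatorname{span}\{\beta\}$. Lemma 2 gives $z'\sim z$ with values in $\{0,1\}$, and $\mu+z'(\nu-\mu)$ has subspace $\{0\}$. This contradicts (c).

Let $\mathcal N$ consist of those $v\in\mathbb B$ for which, at some $\nu\in\mathcal P$, the map $\delta\mapsto\theta(\nu+\delta v)$ is constant near zero. Fix such $v$ and $\nu$, and any $\mu\in\mathcal P$. Take linearly independent $\beta_1,\beta_2$, with indices $U_1,U_2$, and apply Lemma 1 to $\beta_1$. Put
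$$a=1\{\cos(\omega U_1)>0\},\qquad e=a\,1\{U_2>0\},$$
$$F=a\mu+(1-a)\nu,\qquad F'=F+\delta\{e-2(1-a)Re\}v.$$
For small $|\delta|$, both are regressions, and $F\sim F'$ by (S.2). Moreover,
$$\theta(F'_X)=\begin{cases}\theta(\nu),&a=0,\\ \theta(\mu),&a=1,\ U_2\le0,\\ \theta(\mu+\delta v),&a=1,\ U_2>0.\end{cases}$$
Both subspaces have dimension at most two, and that of $F$ lies in $\operatorname{span}\{\beta_1\}$. By (c), $\theta(F'_X)$ is a function of $U_1$. Hence $\theta(\mu+\delta v)=\theta(\mu)$.

Thus $\theta$ is locally constant, and so constant, on the intersection of $\mathcal P$ with every line of direction $v$. Together with convexity of the level sets, this shows that $\theta(\mu)=\theta(\nu)$ if and only if $\mu-\nu\in\mathcal N$.

The set $\mathcal N$ is closed under scalar multiplication. If $v,w\in\mathcal N$, then $\theta(\mu+\delta v+\delta w)=\theta(\mu)$ for small $\delta$, so $v+w\in\mathcal N$. Continuity of $\theta$ makes $\mathcal N$ closed. This proves (a). $\square$

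**Corollary 1.** The feature is continuous for the supremum metric over $\mathcal T$. If $\mathcal T$ is dense, it is one-to-one, and $\mathcal N=\{0\}$.

Otherwise, let $\mu$ be uniform. Choose $v\ne0$ whose distribution function is smooth and supported in an open interval that misses $\mathcal T$. Then $\theta(\mu+\delta v)=\theta(\mu)$ for small $\delta$. Next choose $\tau\in\mathcal T$ and a law $\nu$ whose $\tau$th quantile is a point where that distribution function is nonzero. Then $\theta(\nu+\delta v)\ne\theta(\nu)$ for small $\delta\ne0$, so $\theta$ is not of linear type. $\square$

### S4. Proof of Theorem 3

#### S4.1 Convex level sets are flat

Suppose that all level sets are convex. We claim that
$$\theta(\nu)=\theta(\mu)\iff D\theta(\mu)(\nu-\mu)=0. \tag{S.6}$$
The forward implication follows by differentiating along the segment. Thus the level set of $\mu$ is a relatively closed subset of the convex set $H=\mathcal P\cap\{\mu+\ker D\theta(\mu)\}$.

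It is also relatively open. Let $\nu$ be in the level set, and choose $u$ outside both $\ker D\theta(\mu)$ and $\ker D\theta(\nu)$. For $\nu'\in H$ near $\nu$, the intermediate value theorem gives $r$ with $\theta(\nu'+ru)=\theta(\mu)$. Then $\nu'+ru\in H$, which forces $r=0$. Since $H$ is connected, (S.6) follows.

In particular, $\theta$ has a nowhere vanishing derivative along any segment whose endpoints lie on different levels.

#### S4.2 Lower bounds

Let $U_0,\dots,U_d$ be the indices of $d+1$ orthonormal eigenfunctions of $\Sigma$. They are independent and nondegenerate. Suppose that $F^0\sim\dots\sim F^d$ belong to $\mathcal F$, and that $\theta(F^j_X)$ is a function of $U_j$ with standard deviation at least $\gamma$. Then
$$\mathcal E_N\ge\gamma/(d+1). \tag{S.7}$$
Indeed, fix $L$, and let $r_j$ be the multiple correlation of $U_j$ with $L(X)$. The projection onto the span of $L(X)$ has rank at most $d$, so $\sum_jr_j^2\le d$. The inequality of Gebelein (1941) states that
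$$\operatorname{var}[E\{g(U_j)\mid L(X)\}]\le r_j^2\operatorname{var}\{g(U_j)\}.$$
Hence $\sum_j\operatorname{loss}(L,F^j)^2\ge\gamma^2$, and so $\sum_j\operatorname{loss}(L,F^j)\ge\gamma$. By (3.2), any estimator has the same law under all $F^j$. Taking expectations proves (S.7).

**Case (iii).** Take $\mu,\nu$ on a common level $t_0$ and a point $\mu_*$ between them on a different level $t_1$. We may assume $t_1>t_0$. Let $\mathcal K_0$ be the segment and put $u=\nu-\mu$.

For $t\in(t_0,t_1)$, let $z_-(t)<0<z_+(t)$ be the solutions of $\theta(\mu_*+zu)=t$ nearest to zero on either side. These are monotone in $t$, and hence Borel. Put $g(x)=(t_0+t_1)/2+c\cos x$, with $0<c<\min\{1,(t_1-t_0)/2\}$.

Lemma 2 gives $z_j\sim0$ taking one of the two values $z_\pm\{g(U_j)\}$. Then $F^j=\mu_*+z_ju$ satisfies $F^j\sim\mu_*$ and $\theta(F^j_X)=g(U_j)$. Thus (S.7) applies with $\gamma$ independent of $N$. The upper bound in (iii) holds because $I$ is bounded.

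**Case (ii).** By (S.6), the kernel of $D\theta$ is not constant. Choose two laws with different kernels. They lie on different levels. Parametrize their segment as $\mu+zu$, and put
$$\ell_z=\frac{D\theta(\mu+zu)}{D\theta(\mu+zu)u}.$$
This is a nonconstant $C^s$ curve in $\mathbb B^*$ with $\ell_z(u)=1$. Hence there are $v\in\mathbb B$ and an interior point of the segment at which $\lambda(z)=\ell_z(v)$ has nonzero derivative. Move $\mu$ to that point and subtract a multiple of $u$ from $v$. Then $\lambda(0)=0$ and $\lambda'(0)\ne0$.

Put $\kappa(z)=\theta(\mu+zu)$, so that $\kappa'(0)\ne0$. Since $\ell_z\{v-\lambda(z)u\}=0$, (S.6) gives, for small $z$ and $b$,
$$\theta[\mu+\{z-\lambda(z)b\}u+bv]=\kappa(z). \tag{S.8}$$
Let $\mathcal K_0=\{\mu+au+bv:|a|,|b|\le a_0\}$, with $a_0>0$ small enough that $\mathcal K_0\subset\mathcal P$.

Fix small constants $\varepsilon,c_1>0$. Choose $\omega=CN^{m+1/2}$ large enough for Lemma 1 to apply to each of $U_0,\dots,U_d$, and set $\delta=c_1\omega^{-s}$. For $U=U_j$ and the corresponding operator $R$, define
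$$z=\lambda^{-1}\{\delta\cos(\omega U)\},\qquad e=(z-\bar z)(1-R1),\qquad b=2\delta^{-1}\cos(\omega U)Re.$$
Here $\bar z$ is the average of $z$ over a period, which does not depend on $j$. We have $|z|\le C_1\delta$, with $C_1$ depending only on $\lambda$. The norm bounds in Lemma 1 give $|b|\le4C_1\varepsilon$. By (S.2),
$$b\sim0,\qquad\lambda(z)b=2\cos^2(\omega U)Re\ \sim\ e\ \sim\ z-\bar z.$$
Consequently,
$$F^j=\mu+\{z-\lambda(z)b\}u+bv\ \sim\ \mu+\bar zu.$$
For small $\varepsilon$ and $c_1$, this regression takes values in $\mathcal K_0$.

By (S.8), its link is $g(x)=(\kappa\circ\lambda^{-1})\{\delta\cos(\omega x)\}$. The derivatives of orders $1,\dots,s$ are bounded by $C\delta\omega^s\le1$ for small $c_1$, so $F^j\in\mathcal F$. The derivative of $\kappa\circ\lambda^{-1}$ is bounded away from zero near the origin, and
$$\operatorname{var}\{\cos(\omega U)\}=\tfrac12\{1-\exp(-\omega^2\operatorname{var}U)\}^2\ge c.$$
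Thus $g(U)$ has standard deviation at least $c\delta$, and (S.7) gives the lower bound.

#### S4.3 An estimator

For the rest of the proof, all level sets are convex, as they are in (i) and (ii). Define
$$\Delta_N=\sup\{\|\theta(F_X)-\theta(F'_X)\|_2:\ F,F'\in\mathcal F,\ F\sim F'\}.$$
We show that $\mathcal E_N\le\Delta_N$.

Choose continuous functions $\phi_i$ on the sample space, bounded by one, whose expectations determine a law. Put $\operatorname{dist}(P,P')=\sum_{i\ge1}2^{-i}|P\phi_i-P'\phi_i|$. Let $P_n$ be the empirical law. From a countable subset of $\mathcal F$ that is dense for this distance, select $\widehat F$ minimizing $\operatorname{dist}(P_{\widehat F},P_n)$ to within $n^{-1/2}$. Let $\widehat L$ be its index map. Then
$$E_F\operatorname{dist}(P_{\widehat F},P_F)\le3n^{-1/2},\qquad\operatorname{loss}(\widehat L,F)\le\|\theta(\widehat F_X)-\theta(F_X)\|_2. \tag{S.9}$$

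We claim that every sequence $F^k\in\mathcal F$ has a subsequence and a limit $F\in\mathcal F$ such that
$$\operatorname{dist}(P_{F^k},P_F)\to0,\qquad\|\theta(F^k_X)-\theta(F_X)\|_2\to0.$$
Pass to a subsequence along which the index functions converge weakly and the links converge locally uniformly. The limits $L$ and $g$ obey the same bounds, and $\theta(F^k_X)\to g\{L(X)\}$ in $L^2$ by bounded convergence.

Since $\mathcal K$ is compact, a further subsequence of $(X,F^k_X)$ converges in law to a pair $(X,\Pi)$. By continuity, $\theta(\Pi)=g\{L(X)\}$ almost surely. Set $F_X=E(\Pi\mid X)$. Each level set meets $\mathcal K$ in a closed convex set, so $\theta(F_X)=g\{L(X)\}$ and $F\in\mathcal F$. Finally, $P_{F^k}\phi_i$ is the expectation of a bounded continuous function of $(X,F^k_X)$ that is affine in its second argument. It therefore converges to $P_F\phi_i$, which proves the claim.

Applying the claim to pairs of sequences and using (3.2), we get
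$$\lim_{\delta\downarrow0}\ \sup\{\|\theta(F_X)-\theta(F'_X)\|_2:\ F,F'\in\mathcal F,\ \operatorname{dist}(P_F,P_{F'})\le\delta\}=\Delta_N.$$
The loss is bounded, so (S.9) and Markov's inequality give $\mathcal E_N\le\Delta_N$. Together with (S.5), this proves (i).

#### S4.4 The upper bound in (ii)

It remains to show that $\Delta_N\le CN^{-s(m+1/2)}$. Since $I$ is bounded, we may assume $N\ge2m$.

*Step 1: An estimating function.* Choose a segment in $\mathcal P$ whose endpoints have levels strictly below and strictly above $I$. This is possible because $D\theta\ne0$. By Section S4.1, the segment has a $C^{s+1}$ parametrization $\mu_t$ with $\theta(\mu_t)=t$. Put
$$V(\mu,t)=D\theta(\mu_t)(\mu-\mu_t).$$
This is affine in $\mu$ and $C^s$ in $t$, and it vanishes exactly when $\theta(\mu)=t$. Hence, on $\mathcal K\times I$,
$$V(\mu,t)=a(\mu,t)\{\theta(\mu)-t\},\qquad a(\mu,t)=-\int_0^1\partial_tV[\mu,t+r\{\theta(\mu)-t\}]\,dr.$$
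The continuous function $a$ is nonzero when $t\ne\theta(\mu)$. When $t=\theta(\mu)$, differentiating $V\{\mu,\theta(\mu)\}=0$ gives $D\theta(\mu_t)=a(\mu,t)D\theta(\mu)$, so it is again nonzero. The set $\mathcal K\times I$ is compact and connected. After changing the sign of $V$ if necessary, we have $c\le a\le C$.

*Step 2: Smoothing.* Fix $F\sim F'$ in $\mathcal F$, with features $f=g(U)$ and $f'=g'(U')$; primes here do not denote derivatives. Put $Z=(U,U')\in\mathbb R^{2d}$ and $\Delta=\|f-f'\|_2$.

As in deconvolution (Fan and Truong, 1993), take a real Schwartz kernel $K$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball and equals one near zero. Put $K_\omega(u)=\omega^dK(\omega u)$. Convolution with $K_\omega$ changes a function with bounded derivatives of order $s$ by $O(\omega^{-s})$. Define
$$\Phi(\mu;u,u')=[V\{\mu,g'(\cdot)\}*K_\omega](u')\,\{(g*K_\omega)(u)-(g'*K_\omega)(u')\}.$$
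Uniformly over $\mu\in\mathcal K$,
$$\Phi(\mu;Z)=\{V(\mu,f')+O(\omega^{-s})\}\{f-f'+O(\omega^{-s})\}.$$
Now $V(F'_X,f')=0$, whereas $V(F_X,f')=a(F_X,f')(f-f')$. Therefore
$$E\{\Phi(F_X;Z)-\Phi(F'_X;Z)\}\ge c\Delta^2-C\omega^{-s}\Delta-C\omega^{-2s}. \tag{S.10}$$

Since $\Phi$ is affine in $\mu$, the left side equals $E\{\Psi(Z)(F_X-F'_X)\}$, where $\Psi:\mathbb R^{2d}\to\mathbb B^*$ is its linear part. Bernstein's inequality gives $\|\partial_w^jK_\omega\|_{L^1}\le(\omega|w|)^j\|K\|_{L^1}$ for derivatives in any direction $w$. By Leibniz's rule,
$$\sup_z\|\partial_w^j\Psi(z)\|_{\mathbb B^*}\le C(2\omega|w|)^j\quad\text{for all }j\ge0. \tag{S.11}$$

*Step 3: Using the $N$ measurements.* Put $j=\lfloor N/2\rfloor$, and let $\bar X$ be the conditional mean of $X$ given its values on the grid $\{1/j,\dots,1\}$. Write $Z=\bar Z+Z^\circ$, where $\bar Z$ contains the indices of $\bar X$. By (2.1),
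$$\operatorname{var}\langle\beta,X-\bar X\rangle=\sup\{\langle\beta,h\rangle^2:\ \|h\|_X\le1,\ h=0\text{ on the grid}\}.$$
Divide $[0,1]$ into intervals of length at most $2m/j$, each containing at least $m$ grid points. By Rolle's theorem, each component of $h,\dots,h^{(m-1)}$ has a zero in each interval. Repeated integration gives $\|h\|\le(2m/j)^m\|h^{(m)}\|$. This is the usual quadrature bound; see Ritter (2000). By Assumption 2, every coordinate of the Gaussian vector $Z^\circ$ has standard deviation at most $Cj^{-m}$. Hence
$$E|Z^\circ|^j\le(Cj^{1/2-m})^j.$$

Expand $\Psi(\bar Z+Z^\circ)$ about $\bar Z$ to degree $j-1$. A term of degree $i$ is an integral, over $t_1,\dots,t_i$, of a function of the grid values and of $X(t_1),\dots,X(t_i)$. Each integrand involves at most $N$ values of the curve. Since $F\sim F'$, Fubini's theorem shows that the term contributes nothing to $E\{\Psi(Z)(F_X-F'_X)\}$.

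Only the remainder is left. By (S.11) and $j!\ge(j/3)^j$,
$$|E\{\Psi(Z)(F_X-F'_X)\}|\le C\frac{(2\omega)^jE|Z^\circ|^j}{j!}\le C(C\omega j^{-m-1/2})^j.$$
Take $\omega=c_2j^{m+1/2}$, with $c_2$ small enough that the right side is at most $C2^{-j}$. Since $2^{-j}\le C\omega^{-2s}$, (S.10) yields $\Delta\le C\omega^{-s}\le CN^{-s(m+1/2)}$. $\square$

### S5. Proof of Corollary 2

The mean is linear and nonconstant. The quantile and the expectile solve $\int\psi(y,t)\,\mu(dy)=0$, with
$$\psi(y,t)=1\{y\le t\}-\tau\quad\text{and}\quad\psi(y,t)=|\tau-1\{y\le t\}|(t-y),$$
respectively. On $\mathcal P_s\times(0,1)$, the integral is $C^{s+1}$, is affine in $\mu$, and has a positive derivative in $t$. Thus the level sets are convex, and the implicit function theorem gives Assumption 3. The derivative $D\theta(\mu)$ is a nonzero multiple of $v\mapsto\int\psi\{y,\theta(\mu)\}\,v(dy)$. Its kernel varies with $\theta(\mu)$, because the jump of $\psi(\cdot,t)$, or its kink when $\tau\ne1/2$, is located at $t$. This is case (ii).

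The variance and the expected shortfall equal $\min_t\int\phi(y,t)\,\mu(dy)$, with
$$\phi(y,t)=(y-t)^2\quad\text{and}\quad\phi(y,t)=t+(y-t)_+/(1-\tau),$$
respectively. The unique minimizer $t(\mu)$ is the mean or the quantile. The minimum is therefore $C^{s+1}$, with derivative $v\mapsto\int\phi\{y,t(\mu)\}\,v(dy)$. This functional and $Dt(\mu)$ are linearly independent. Hence Assumption 3 holds, and there are two laws with the same minimum but different minimizers. At their midpoint the minimum is strictly larger, which gives case (iii). $\square$

## References

Ben-David, S., and Dichterman, E. (1998). Learning with restricted focus of attention. *Journal of Computer and System Sciences* **56**, 277–298.

Bullins, B., Hazan, E., and Koren, T. (2016). The limits of learning with missing data. *Advances in Neural Information Processing Systems* **29**.

Cai, T. T., and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* **39**, 2330–2355.

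Christou, E. (2020). Central quantile subspace. *Statistics and Computing* **30**, 677–695.

Christou, E., Solea, E., Wang, S., and Song, J. (preprint). Sufficient dimension reduction for the conditional quantiles of functional data. *Statistica Sinica*, doi:10.5705/ss.202024.0211.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D., and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics* **30**, 455–474.

Fan, J., and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics* **21**, 1900–1925.

Ferré, L., and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* **21**, 364–379.

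Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* **106**, 746–762.

Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics* **166**, 897–946.

Gutmann, S., Kemperman, J. H. B., Reeds, J. A., and Shepp, L. A. (1991). Existence of probability measures with given marginals. *The Annals of Probability* **19**, 1781–1797.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19**, 293–325.

Jiang, C.-R., Yu, W., and Wang, J.-L. (2014). Inverse regression for longitudinal data. *The Annals of Statistics* **42**, 563–591.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.

Kong, E., and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics* **42**, 1657–1688.

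Li, B., and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: An invariance law. *The Annals of Statistics* **35**, 2143–2172.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Li, M., Wang, K., Maity, A., and Staicu, A.-M. (2022). Inference in functional linear quantile regression. *Journal of Multivariate Analysis* **190**, 104985.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics* **15**, 971–972.

Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics* **42**, 382–412.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

Steinwart, I., Pasin, C., Williamson, R., and Zhang, S. (2014). Elicitation and identification of properties. *Proceedings of the 27th Conference on Learning Theory*, 482–526.

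Yan, S., and Yao, F. (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yao, F., Lei, E., and Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–437.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *The Annals of Statistics* **33**, 2873–2903.
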